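# SHARP THRESHOLD AND LIMIT LAW FOR POSTERIORS BUILT FROM FINITELY MANY TRAJECTORIES OF A PROBABILISTIC ODE INTEGRATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic integrators of ordinary differential equations (ODEs) are used in Bayesian inverse problems so that the posterior accounts for the discretization error. The likelihood is averaged over $M$ trajectories, and existing bounds suggest that a few are enough. We find the limit of the resulting posterior in a regime where the discretization error dominates the statistical error. Above an explicit, exponentially large value of $M$, it agrees with the exactly averaged posterior. Below that value it converges to a purely atomic normalized stable random measure, and we obtain the coverage of its credible intervals in closed form. The mean of the limit is nevertheless always correct. Hence an average of separately normalized batches is consistent, even if the number of trajectories diverges arbitrarily slowly.

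**1. Introduction.** A posterior computed with a deterministic ODE solver can concentrate tightly around a wrong parameter. Conrad et al. [8] proposed to perturb each step of the solver at random and to average the likelihood over the perturbations. This gives the marginal posterior $\pi_h$, where $h$ is the time step. An average over $M$ trajectories gives a computable random measure $\hat\pi_{h,M}$.

Abdulle and Garegnani [1] bound the Hellinger error of $\hat\pi_{h,M}$, and suggest in their Remark 4.2 that $M=\mathcal O(1)$ suffices for small $h$. Lie, Sullivan and Teckentrup [15] treat general random forward models. Garegnani [10] proves that the distance between $\hat\pi_{h,M}$ and $\pi_h$ is $\mathcal O(h^sM^{-1/2})$ for a method of mean square order $s$, and observes numerically that sampling degenerates for small observational noise. These bounds keep the data and the noise level fixed. The discretization error is then eventually negligible, so that a deterministic solver would do equally well.

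In this work we ask what $\hat\pi_{h,M}$ looks like when the randomization is actually needed, and whether its credible intervals still contain the true parameter. For nonlinear ODEs and general one-step methods, the answer depends on a single index $\alpha$, which is determined by $\log M$ through an explicit equation.

- If $\alpha>1$, then $\hat\pi_{h,M}$ and $\pi_h$ merge in Hellinger distance.
- If $\alpha<1$, they become mutually singular, and $\hat\pi_{h,M}$ converges to a normalized $\alpha$-stable random measure. The coverage of credible intervals follows a generalized arcsine law and vanishes at $\alpha=0$.
- For every $\alpha$, the mean of the limit is the limit of $\pi_h$. Splitting the trajectories into batches therefore removes the exponential cost.

Several ideas we use are known. Chatterjee and Diaconis [7] showed that a relative entropy governs the sample size of importance sampling (see [2] for inverse problems), and we use their truncation above the threshold. The domination of a sum of random exponentials by its largest terms is the freezing transition of the random energy model [9, 4]. Biroli and Mézard [6] found this transition for a high-dimensional kernel density estimator at a fixed point, which corresponds here to the likelihood at a fixed parameter. What we add is the limit of the whole posterior, including the location of its atoms, an explicit threshold that does not depend on the vector field, and the consequences for coverage and cost.

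Section 2 gives the setting. Section 3 analyzes the Monte Carlo estimator for the linearized integrator. Section 4 returns to the nonlinear problem and contains the main results, Theorems 4.2 and 4.5. Examples are given in Section 5, and Section 6 concludes.

**2. Probabilistic integrators and their posteriors.** Consider the ODE $u'=f(u,\theta)$ on $[0,T]$, with a known initial condition $u_0\in\mathbb R^d$. The parameter lies in a compact convex set $\Omega\subset\mathbb R^n$. Its true value $\bar\theta$ is an interior point, with solution $\bar u$. The prior density $\mathcal Q$ is continuous on $\Omega$ and positive at $\bar\theta$. For $h=T/N$ and $t_k=kh$, the integrator of [8] is

$$
U_{k+1}=U_k+hf_h(U_k,\theta)+h^{p+1/2}Q^{1/2}z_k,\qquad U_0=u_0. \tag{1}
$$

Here $f_h$ is the increment function of a one-step method, $p>0$, the matrix $Q$ is positive definite, and $z=(z_k)$ has the standard Gaussian law $\mu_0$ on $\mathbb R^{dN}$. The data $\mathcal Y$ are

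$$
y_j=\bar u(j\Delta)+\gamma\varepsilon_j,\qquad \varepsilon_j\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Gamma),\qquad j=1,\dots,D,
$$

where $\Gamma$ is positive definite and $\Delta=T/D$ is a multiple of $h$. We write $k_j=j\Delta/h$. If $\mathcal L^z_h(\mathcal Y\mid\theta)$ is the Gaussian likelihood computed from (1), then

$$
\pi_h(\theta)\propto\mathcal Q(\theta)\int\mathcal L_h^z(\mathcal Y\mid\theta)\,\mu_0(\mathrm dz),\qquad
\hat\pi_{h,M}(\theta)\propto\mathcal Q(\theta)\,\frac1M\sum_{i=1}^M\mathcal L_h^{z^{(i)}}(\mathcal Y\mid\theta).
$$

The samples $z^{(i)}\sim\mu_0$ are independent of each other and of the data, and are the same for all $\theta$.

*Assumption 2.1.* The functions $f$, $f_h$ and their first and second derivatives are continuous and bounded on $\mathbb R^d\times\Omega$, uniformly in $h$, and $\partial_\theta f_h=\partial_\theta f+\mathcal O(h)$ uniformly. There is a continuous function $b$ such that, uniformly in $t$,

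$$
\bar u(t)+hf_h(\bar u(t),\bar\theta)-\bar u(t+h)=h^{p+1}(b(t)+o(1)).
$$

This holds for a Runge–Kutta method of order $q\ge p$ if $f$ is smooth and bounded with bounded derivatives. In that case $b$ is the leading local error if $p=q$, and $b=0$ if $p<q$.

*Assumption 2.2.* The functions $f(\bar u(\cdot),\theta)$ and $f(\bar u(\cdot),\bar\theta)$ differ whenever $\theta\ne\bar\theta$. With $B(t)=\partial_\theta f(\bar u(t),\bar\theta)$, the matrix $J=\int_0^TB^TQ^{-1}B\,\mathrm dt$ is invertible.

We let $\gamma$, $D$ and $M$ depend on $h$, and all limits are taken as $h\to0$. The ratio of the numerical error to the statistical error is

$$
\lambda=\frac{h^p}{\gamma\sqrt\Delta}.
$$

*Assumption 2.3.* We have $\lambda\to\infty$, $\log\lambda=o(D)$ and $h^p\lambda^4\to0$.

The last condition is used only to linearize (1). Below, $c$ and $C$ denote positive constants independent of $h$.

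We now define the index. Let $\rho_1^2,\dots,\rho_d^2$ be the eigenvalues of $\Gamma^{-1}Q$, with $\rho_l>0$. For $a\ge0$ set $x_l=\sqrt a\,\lambda\Delta\rho_l/2$ and

$$
K_h(a)=D\sum_{l=1}^d\left(\operatorname{arsinh}x_l-\frac{x_l}{2(1+x_l^2)^{1/2}}+\frac{a\,x_l}{4(1+x_l^2)^{3/2}}\right). \tag{2}
$$

The last term is a constant multiple of $x_l^3(1+x_l^2)^{-3/2}$, so it increases with $a$. The first two terms together have derivative at least $\frac12(1+x_l^2)^{-1/2}$ in $x_l$. Hence

$$
aK_h'(a)\ge c\,\kappa(a),\qquad K_h(a)\le C(1+a)\sqrt a\,\lambda,\qquad\text{where }\kappa(a)=\min\{\sqrt a\,\lambda,D\}. \tag{3}
$$

The index $\alpha_h$ is the unique solution of

$$
K_h(\alpha_h)=\log M. \tag{4}
$$

All posteriors will be regarded as laws of the rescaled parameter $v=h^{-p}(\theta-\bar\theta)$. Their limits are built from

$$
\nu=\mathcal N(m,J^{-1}),\qquad m=-J^{-1}\int_0^TB^TQ^{-1}b\,\mathrm dt,
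$$

where $J$ is the usual Fisher information of a diffusion with small noise [13]. Let $E_1<E_2<\dots$ be the points of a unit Poisson process on $(0,\infty)$, and let $v_1,v_2,\dots$ be an independent i.i.d. sample from $\nu$. We set

$$
\mathcal P_0=\delta_{v_1},\qquad
\mathcal P_\alpha=\frac{\sum_kE_k^{-1/\alpha}\delta_{v_k}}{\sum_kE_k^{-1/\alpha}}\quad(0<\alpha<1),\qquad
\mathcal P_\alpha=\nu\quad(1\le\alpha\le\infty). \tag{5}
$$

For $0<\alpha<1$ this is Kingman's normalized stable random measure [12].

For random probability measures $\Pi_h$, we write $\Pi_h\Rightarrow\mathcal P$ if $\mathbb E[\Xi(\Pi_h)\mid\mathcal Y]\to\mathbb E\,\Xi(\mathcal P)$ in probability for every bounded functional $\Xi$ that is continuous for weak convergence. This implies convergence in law.

**3. Monte Carlo estimators for the linearized integrator.** After a linear change of variables we may assume that $\Gamma=I$ and $Q=\operatorname{diag}(\rho_l^2)$. With $\bar u_k=\bar u(t_k)$, let

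$$
A_k=I+h\,\partial_uf_h(\bar u_k,\bar\theta),\qquad B_k=\partial_\theta f_h(\bar u_k,\bar\theta),\qquad b_k=\frac{\bar u_k+hf_h(\bar u_k,\bar\theta)-\bar u_{k+1}}{h^{p+1}}.
$$

For $x\in\mathbb R^{dN}$ define

$$
e_0=0,\qquad e_{k+1}=A_ke_k+\sqrt h\,Q^{1/2}x_k,\qquad Gx=\lambda\sqrt\Delta\,(e_{k_j})_{j=1}^D. \tag{6}
$$

Let also $Sv=(\sqrt h\,Q^{-1/2}B_kv)_k$, $\beta=(\sqrt h\,Q^{-1/2}b_k)_k$ and $H=GS$. Then $\|G\|\le C\lambda$, $|\beta|\le C$, $S^TS\to J$ and $S^T\beta\to-Jm$. The linearized negative log-likelihood is

$$
\Phi^0(v,z)=\tfrac12|G(z+Sv+\beta)-\varepsilon|^2-\tfrac12|\varepsilon|^2.
$$

We denote by $\pi^0$ and $\hat\pi^0$ the densities on $\mathbb R^n$ proportional to $\int e^{-\Phi^0(v,z)}\mu_0(\mathrm dz)$ and $M^{-1}\sum_ie^{-\Phi^0(v,z^{(i)})}$, and by $Z^0$ and $\hat Z^0$ their normalizing constants.

The first lemma implies that a small power $a$ of the likelihood already carries all the information on $v$, provided that $a\lambda^2\to\infty$. This is why the law of the atoms in (5) does not depend on $\alpha$.

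**LEMMA 3.1.** *Let $R_a=(I+aG^TG)^{-1}$. If $\sqrt a\,\lambda\ge1/T$, then $\|S^TR_aS\|\le C/\kappa(a)$. Moreover, $H^TH\ge c\lambda^2I$ for small $h$.*

*Proof.* By (6), $\langle Sv,x\rangle=\sum_k\langle Q^{-1}B_kv,e_{k+1}-A_ke_k\rangle$. Since $A_k-I$ and $B_{k+1}-B_k$ are $\mathcal O(h)$, summation by parts gives $|\langle Sv,x\rangle|\le C|v|\max_k|e_k|$. The inequalities of Gronwall and Cauchy–Schwarz give $|e_k-e_l|\le C|t_k-t_l|^{1/2}|x|$.

Let $\delta=\max\{\Delta,(\sqrt a\lambda)^{-1}\}\le T$. Every grid point has at least $\delta/(2\Delta)$ observation times within distance $\delta$. At one of them $|e_{k_j}|^2\le2|Gx|^2/(\delta\lambda^2)\le2a\delta|Gx|^2$. Therefore

$$
\langle Sv,x\rangle^2\le C\delta|v|^2\big(|x|^2+a|Gx|^2\big).
$$

The choice $x=R_aSv$ proves the first claim. For the second, take $a=C_1\lambda^{-2}$ with $C_1$ large. Then $aH^TH\ge S^T(I-R_a)S\ge J/2$ for small $h$. □

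Let $P$ be the orthogonal projection onto $(\operatorname{range}H)^\perp$, and set

$$
\mathcal E(z)=\tfrac12|P(G(z+\beta)-\varepsilon)|^2,\qquad V(z)=-(H^TH)^{-1}H^T(G(z+\beta)-\varepsilon).
$$

Completing the square in $v$ gives

$$
\hat\pi^0\propto\sum_{i=1}^Me^{-\mathcal E(z^{(i)})}\,\mathcal N\big(V(z^{(i)}),(H^TH)^{-1}\big). \tag{7}
$$

Let $s_1,\dots,s_{dD-n}$ be the eigenvalues of $PGG^TP$ on the range of $P$, and put $r_j=as_j/(1+as_j)$. We call a deterministic sequence $a=a(h)$ *admissible* if it is bounded and $a\lambda^2\to\infty$. For such a sequence, Assumption 2.3 gives $\kappa=\kappa(a)\to\infty$ and $\log(a\lambda^2)=o(\kappa)$.

**LEMMA 3.2.** *If $a$ is admissible, then $c\kappa\le\sum_jr_j^2\le\sum_jr_j\le C\kappa$, $\sum_j\log(1+as_j)\le C\lambda$, and*

$$
\frac12\sum_j\big(\log(1+as_j)-r_j+ar_j(1-r_j)\big)=K_h(a)+o(\kappa).
$$

*Proof.* Let $F(a)=\sum_j\log(1+as_j)$ and $F_*(a)=2D\sum_l\operatorname{arsinh}x_l$. With a dot denoting $a\partial_a$, we have

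$$
\dot F=\sum_jr_j,\quad\ddot F=\sum_jr_j(1-r_j),\quad
\dot F_*=\sum_l\frac{Dx_l}{(1+x_l^2)^{1/2}},\quad\ddot F_*=\sum_l\frac{Dx_l}{2(1+x_l^2)^{3/2}}.
$$

Thus $2K_h=F_*-\dot F_*+a\ddot F_*$, $\ F_*\le C\lambda$, $\ c\kappa\le\dot F_*\le C\kappa$ and $\ddot F_*\le\dot F_*/2$. It suffices to show that $F-F_*$ and its first two dot derivatives are $o(\kappa)$.

By (6),

$$
GG^T=\lambda^2\Delta^2L^{-1}\operatorname{diag}(Q_1,\dots,Q_D)L^{-T}.
$$

Here $Q_j=Q+\mathcal O(\Delta)$, and $L$ is block bidiagonal with diagonal blocks $I$ and subdiagonal blocks $-I+\mathcal O(\Delta)$. Let $L_0$ be the same matrix with subdiagonal blocks $-I$, and let $G_0=\lambda\Delta L_0^{-1}\operatorname{diag}(Q^{1/2},\dots,Q^{1/2})$. Since $\det L_0=1$, the recurrence for tridiagonal determinants gives

$$
\det(I+aG_0G_0^T)=\prod_{l=1}^d\frac{\cosh((2D+1)\operatorname{arsinh}x_l)}{\cosh(\operatorname{arsinh}x_l)}=e^{F_*(a)+\mathcal O(1)}.
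$$

The logarithm of this determinant is convex in $\log a$, with derivative $\operatorname{tr}\Pi$, where $\Pi=aG_0^T(I+aG_0G_0^T)^{-1}G_0$. Comparing its values at $a$ and $2a$, we get $\|\Pi\|_F^2\le\operatorname{tr}\Pi\le C\kappa$.

The blocks of $L^{-1}$ and $L_0^{-1}$ are bounded. Hence $L_0L^{-1}-I$ and $LL_0^{-1}-I$ have blocks of size $\mathcal O(\Delta)$, and so have bounded Frobenius norm. It follows that $GG^T=G_0WG_0^T$ with $W\ge cI$ and $\|W-I\|_F\le C$. For $W_t=I+t(W-I)$ and $0\le t\le1$,

$$
\Big|\frac{\mathrm d}{\mathrm dt}\log\det(I+aG_0W_tG_0^T)\Big|\le C\|W-I\|_F\|\Pi\|_F\le C\sqrt\kappa.
$$

By interlacing, inserting $P$ changes the log-determinant by at most $n\log(1+Ca\lambda^2)=o(\kappa)$. Hence $F(ta)-F_*(ta)=o(\kappa)$ for every fixed $t>0$.

The third dot derivatives of $F$ and $F_*$ are bounded in modulus by the first ones. By convexity and the last estimate, these are $\mathcal O(\kappa)$ on $[a/2,2a]$. Taylor's formula in $\log a$ with fixed increments $\pm\delta$ now bounds the first two dot derivatives of $F-F_*$ by $C\delta\kappa+o(\kappa)$. Since $\delta$ is arbitrarily small, the proof is complete. □

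The trajectories that dominate (7) are described by the tilted laws $\mu_a\propto e^{-a\mathcal E}\mu_0$. Let $\ell=\log(\mathrm d\mu_a/\mathrm d\mu_0)$, and let $\mathcal K(a)$ and $\tau^2$ be its mean and variance under $\mu_a$. Both depend on the data, and we denote by $\bar{\mathcal K}(a)$ the expectation of $\mathcal K(a)$. This function is continuous, and it is nondecreasing because $\mathcal K'(a)=a\operatorname{Var}_{\mu_a}\mathcal E$. We write $g$ for the standard normal density and $\hat\nu$ for the characteristic function of $\nu$.

**LEMMA 3.3.** *Let $a$ be admissible.*

*(i) We have $\bar{\mathcal K}(a)=K_h(a)+o(\kappa)$, $\ \mathcal K(a)-\bar{\mathcal K}(a)=\mathcal O_{\mathbb P}(\sqrt\kappa)$ and $c\kappa\le\tau^2=\mathcal O_{\mathbb P}(\kappa)$.*

*(ii) The $v$-marginal of the law proportional to $e^{-a\Phi^0}\mathrm dv\,\mu_0(\mathrm dz)$ is $\mathcal N(m_a,J_a^{-1})$, where $J_a\to J$ and $m_a\to m$ in probability.*

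*(iii) Fix a deterministic sequence of data along which $\tau^2=\mathcal O(\kappa)$ and $m_a\to m$. For $\omega\in\mathbb R^n$ define $g_\omega$ by*

$$
g_\omega(x)\,\mathrm dx=\mathbb E_{\mu_a}\big[e^{\mathrm i\langle\omega,V\rangle};\ (\ell-\mathcal K(a))/\tau\in\mathrm dx\big].
$$

*Then $g_\omega\to\hat\nu(\omega)g$ uniformly and in $L^1(\mathbb R)$.*

*Proof.* (i) Let tildes denote coordinates along the singular vectors of $PG$. Then

$$
\mathcal E=\frac12\sum_j(\sqrt{s_j}\,\tilde z_j+\zeta_j)^2,\qquad\zeta_j=\sqrt{s_j}\,\tilde\beta_j-\tilde\varepsilon_j. \tag{8}
$$

Under $\mu_a$ the $\tilde z_j$ are independent Gaussians with means $-a\sqrt{s_j}(1-r_j)\zeta_j$ and variances $1-r_j$. If $\chi_j$ are their standardized versions and $l_j=\sqrt{ar_j}(1-r_j)\zeta_j$, we obtain

$$
\begin{aligned}
\mathcal K(a)&=\frac12\sum_j\big(\log(1+as_j)-r_j+ar_j(1-r_j)\zeta_j^2\big),\\
\ell-\mathcal K(a)&=-\sum_j\Big(\frac{r_j}2(\chi_j^2-1)+l_j\chi_j\Big),\qquad\tau^2=\sum_j\Big(\frac{r_j^2}2+l_j^2\Big).
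\end{aligned} \tag{9}
$$

As functions of the data, the $\zeta_j^2$ are independent, with means $1+s_j\tilde\beta_j^2$ and variances $2+4s_j\tilde\beta_j^2$. Since $as_j(1-r_j)=r_j\le1$ and $|\beta|\le C$, the terms containing $\beta$ contribute $\mathcal O(1)$ to $\bar{\mathcal K}(a)$, $\operatorname{Var}\mathcal K(a)$ and $\mathbb E\tau^2$. The last two quantities are therefore at most $C(1+\sum_jr_j)$, and (i) follows from Lemma 3.2.

(ii) Gaussian integration in $z$ gives

$$
J_a=S^T(I-R_a)S,\qquad J_am_a=-S^T(I-R_a)\beta+aS^TR_aG^T\varepsilon.
$$

The last term is centred with covariance $aS^TR_a(I-R_a)S\le aS^TR_aS$. Also $|S^TR_a\beta|\le\|S^TR_aS\|^{1/2}|\beta|$. Lemma 3.1 gives the claim.

(iii) Write $z=SS^+z+z_\perp$, where $S^+=(S^TS)^{-1}S^T$. Since $PGS=0$, the function $\ell$ depends only on $z_\perp$. Under $\mu_a$, therefore, $S^+z\sim\mathcal N(0,(S^TS)^{-1})$ is independent of $z_\perp$. Moreover $V(z)=-S^+z+V(z_\perp)$.

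Under the joint law in (ii), $z\sim\mu_a$ and $V(z)$ is the conditional mean of $v$. Hence $V(z_\perp)$ has mean $m_a\to m$ and covariance at most $J_a^{-1}-(S^TS)^{-1}\to0$.

For small $u$, the $j$th summand of $\ell-\mathcal K(a)$ in (9) has log-characteristic function $-\frac12u^2(r_j^2/2+l_j^2)(1+\mathcal O(|u|))$, uniformly in $j$. Since $\tau\to\infty$, the pair $((\ell-\mathcal K(a))/\tau,V)$ converges in law to $\mathcal N(0,1)\otimes\nu$.

For a standard Gaussian $\chi$ and real $r,l$, we have $|\mathbb Ee^{\mathrm i(r\chi^2/2+l\chi)}|\le(1+r^2)^{-1/4}$. As $V$ is affine in $z$, the characteristic function of the pair at $(u,\omega)$ is bounded by

$$
\prod_j\Big(1+\frac{u^2r_j^2}{\tau^2}\Big)^{-1/4}\le\Big(1+\frac{u^2}{\tau^2}\Big)^{-\sum_jr_j^2/4}\le\frac1{1+cu^2}.
$$

Both steps use Bernoulli's inequality, and the second uses $\sum_jr_j^2\ge c\tau^2\to\infty$. Fourier inversion in $u$ and dominated convergence give the uniform convergence. Convergence in $L^1$ follows from $|g_\omega|\le g_0$ and Scheffé's lemma. □

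We can now find the limit of the linearized estimator.

**THEOREM 3.4.** *We have $d_{\rm TV}(\pi^0,\nu)\to0$ in probability. Suppose that $M\to\infty$ and $\alpha_h\to\alpha\in[0,\infty]$. Then $\hat\pi^0\Rightarrow\mathcal P_\alpha$. If $\alpha>1$, then also $d_{\rm TV}(\hat\pi^0,\pi^0)\to0$ and $\hat Z^0/Z^0\to1$ in probability.*

*Proof.* The first claim is Lemma 3.3(ii) with $a=1$.

*The case $\alpha>1$.* Take $a=1$ and $W(v,z)=e^{-\Phi^0(v,z)}/(Z^0\pi^0(v))$. The probability measure $\mathbb W=W\pi^0(v)\,\mathrm dv\,\mu_0(\mathrm dz)$ has marginals $\pi^0$ and $\mu_1$, and its conditional density of $v$ given $z$ is at most $C\lambda^n$. By Lemma 3.3, under $\mathbb W$,

$$
\log W\le\ell(z)+\log(C\lambda^n)-\log\pi^0(v)=K_h(1)+o_{\mathbb P}(\kappa).
$$

By (3) and (4), $\log M\ge K_h(1)+2c\kappa$ for some $c>0$. Following [7], we truncate $W$ at $t=e^{K_h(1)+c\kappa}$ and bound the truncated part by its variance. This gives

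$$
\mathbb E\Big[\int\Big|\frac1M\sum_iW(v,z^{(i)})-1\Big|\pi^0(v)\,\mathrm dv\Bigm|\mathcal Y\Big]\le\sqrt{t/M}+2\,\mathbb W(W>t),
$$

which tends to zero in probability. The integral is the $L^1$ distance between $(\hat Z^0/Z^0)\hat\pi^0$ and $\pi^0$, so all the claims follow.

*Change of measure for $\alpha\le1$.* By (3) and $M\to\infty$, the sequence $\alpha_h$ is admissible. By (3) and Lemma 3.3(i), for each $\delta\in(0,1)$ and small $h$,

$$
\bar{\mathcal K}((1-\delta)\alpha_h)<\log M<\bar{\mathcal K}((1+\delta)\alpha_h).
$$

Thus $\bar{\mathcal K}(a_h)=\log M$ for a deterministic $a_h$ with $a_h/\alpha_h\to1$. We take $a=\min\{a_h,1\}$.

It suffices to prove convergence in law along every deterministic sequence of data for which $\tau^2=\mathcal O(\kappa)$, $\mathcal K(a)-\bar{\mathcal K}(a)=\mathcal O(\tau)$ and $m_a\to m$. Indeed, if the conditional convergence failed, Lemma 3.3 would allow us to select such a sequence along which it fails.

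The number $t_h=(\log M-\mathcal K(a))/\tau$ is then bounded below, and it is also bounded above when $a<1$. Passing to a subsequence, we assume that $t_h\to t\in(-\infty,\infty]$. Put

$$
X_i=\ell(z^{(i)})-\log M+\log\tau,\qquad V_i=V(z^{(i)}).
$$

The weights in (7) are proportional to $e^{X_i/a}$. By Lemma 3.1, we may replace the Gaussians in (7) by $\delta_{V_i}$ without changing the limit. Since $M\,\mathrm d\mu_0=\tau e^{-X_1}\mathrm d\mu_a$,

$$
M\,\mathbb E\big[e^{\mathrm i\langle\omega,V_1\rangle};X_1\in\mathrm dx\big]=e^{-x}g_\omega\Big(t_h+\frac{x-\log\tau}\tau\Big)\mathrm dx. \tag{10}
$$

By Lemma 3.3(iii), this density has modulus at most $Ce^{-x}$.

*The case $\alpha<1$.* Here $t$ is finite and the density in (10) converges to $g(t)\hat\nu(\omega)e^{-x}$. Hence $M\,\mathbb P((X_1,V_1)\in\cdot)$ converges weakly to $g(t)e^{-x}\mathrm dx\otimes\nu$ on every set $(-x_0,\infty)\times\mathbb R^n$. For i.i.d. points, convergence of the mean measure implies convergence to the Poisson process with the limiting intensity [16, Proposition 3.21]. Under the map $x\mapsto g(t)e^{-x}$, the limit becomes the process $(E_k,v_k)$ of (5).

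The remaining points are controlled by (10), which gives for $a'\in(0,1)$

$$
\mathbb E\sum_ie^{X_i/a'}\mathbf 1_{\{X_i\le-x_0\}}\le\frac{C\,e^{-x_0(1/a'-1)}}{1/a'-1}.
$$

If $\alpha>0$, we take $a'=a$ and let $h\to0$ and then $x_0\to\infty$, which yields $\mathcal P_\alpha$. If $\alpha=0$, the choice $a'=1/2$ shows that $\sum_ie^{2X_i}$ is tight. The largest $X_i$ is tight as well, and its distance to the second largest has a positive limit in law. Since $a\to0$, its normalized weight tends to one, which yields $\mathcal P_0$.

*The case $\alpha=1$.* Let $\eta=1/a-1\to0$ and $b_h=\min\{\tau,1/\eta\}\to\infty$. Fix $x_0>0$ and set

$$
\Sigma_\omega=\sum_ie^{X_i/a}e^{\mathrm i\langle\omega,V_i\rangle}\mathbf 1_{\{X_i\le x_0\}}.
$$

By (10), $\Sigma_\omega$ has bounded variance. The two modes of convergence in Lemma 3.3(iii) give

$$
\mathbb E\Sigma_\omega=\hat\nu(\omega)I_h+o(b_h),\qquad I_h=\int_{-\infty}^{x_0}e^{\eta x}g\Big(t_h+\frac{x-\log\tau}\tau\Big)\mathrm dx.
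$$

We have $I_h\ge cb_h$. For finite $t$ this follows by restricting the integral to $[-b_h,0]$, while for $t=\infty$ we have $\eta=0$ and $I_h\sim\tau$. Thus $\Sigma_\omega/\Sigma_0\to\hat\nu(\omega)$ in probability. Finally, $\mathbb P(\max_iX_i>x_0)\le Ce^{-x_0}$ and $x_0$ is arbitrary. The characteristic function of $\hat\pi^0$ therefore converges pointwise in probability to $\hat\nu$, which proves the claim. □

**4. Bayesian inference for the nonlinear problem.** Assumptions 2.1–2.3 remain in force. We first show that the linearization is accurate for every sample size.

Let $\tilde e_k=h^{-p}(U_k-\bar u_k)$ and $Y=\lambda\sqrt\Delta(\tilde e_{k_j})_j$. Up to a constant, the negative log-likelihood is $\Phi=\frac12|Y|^2-\langle Y,\varepsilon\rangle$. Set $\psi^0=e^{-\Phi^0}$ and $\psi=e^{-\Phi}\mathcal Q(\theta)/\mathcal Q(\bar\theta)$, with $\psi=0$ for $\theta\notin\Omega$. Let $Z$ and $\hat Z$ be the integrals in $v$ of $\int\psi\,\mathrm d\mu_0$ and of $M^{-1}\sum_i\psi(v,z^{(i)})$.

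**LEMMA 4.1.** *For every sequence $M\ge1$, in probability,*

$$
d_{\rm TV}(\pi_h,\pi^0)\to0,\qquad d_{\rm TV}(\hat\pi_{h,M},\hat\pi^0)\to0,\qquad Z/Z^0\to1,\qquad\hat Z/\hat Z^0\to1.
$$

*Proof.* Let $w_k=\sqrt h\,Q^{1/2}\sum_{i<k}z_i$, $\ w_*=\max_k|w_k|$ and $\varpi=1+|v|+w_*$. Then $\mu_0(w_*>s)\le Ce^{-cs^2}$. By (1),

$$
\tilde e_k=w_k+\sum_{i<k}hb_i+h^{-p}\sum_{i<k}h\big(f_h(U_i,\theta)-f_h(\bar u_i,\bar\theta)\big). \tag{11}
$$

Let $e$ solve (6) with $x=z+Sv+\beta$. Gronwall's inequality shows that $e$ and $\tilde e$ are bounded by $C\varpi$, and that the increments of $e-w$ and $\tilde e-w$ are at most $Ch\varpi$. By Taylor's formula,

$$
\tilde e_{k+1}-e_{k+1}=A_k(\tilde e_k-e_k)+\mathcal O(h^{p+1}\varpi^2),
$$

so the increments of $\tilde e-e$ are at most $Ch^{p+1}\varpi^2$.

By Kolmogorov's inequality, $\varepsilon_*=\max_j|\sqrt\Delta\sum_{i\ge j}\varepsilon_i|$ is $\mathcal O_{\mathbb P}(1)$, so we may assume that $\varepsilon_*\le\lambda^{1/3}$. If a sequence $\phi$ starts at zero and has increments at most $h\sigma$, summation by parts gives

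$$
\Big|\sqrt\Delta\sum_j\langle\phi_{k_j},\varepsilon_j\rangle\Big|\le T\sigma\varepsilon_*. \tag{12}
$$

Similarly, under $\mu_0$ the variable $\Lambda=\sqrt\Delta\sum_j\langle w_{k_j},\varepsilon_j\rangle$ is a centred Gaussian with variance at most $C\varepsilon_*^2$.

For a small constant $c_0$, define the sets of pairs $(v,z)$

$$
\mathcal A=\{|v|\ge\lambda^{2/3},\ 1+w_*\le c_0|v|\},\qquad\mathcal B=\{w_*>\lambda^{2/3},\ 1+w_*>c_0|v|\}.
$$

*Outside $\mathcal A\cup\mathcal B$.* Here $\varpi\le C\lambda^{2/3}$, so $\theta\to\bar\theta$ uniformly. By (12),

$$
|\Phi-\Phi^0|\le Ch^p(\lambda^2\varpi^3+\lambda\varpi^2\varepsilon_*)\le Ch^p\lambda^4.
$$

Hence $\psi/\psi^0\to1$ uniformly on this set.

*The set $\mathcal A$.* Assumption 2.2 implies

$$
\sup_t\Big|\int_0^t\big(f(\bar u,\theta)-f(\bar u,\bar\theta)\big)\mathrm ds\Big|\ge c|\theta-\bar\theta|,
$$

by Taylor's formula near $\bar\theta$ and by compactness elsewhere. Replacing the integral by a Riemann sum and $f$ by $f_h$ costs $\mathcal O(h|\theta-\bar\theta|)$. Replacing $U_i$ by $\bar u_i$ in (11) costs $C\max_k|\tilde e_k|$. Therefore $\max_k|\tilde e_k|\ge c|v|-C(1+w_*)$.

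On $\mathcal A$ the increments of $\tilde e-w$ are at most $Ch|v|$. For small $c_0$ it follows that $|\tilde e_k|\ge c|v|$ on a time interval of fixed length, so $|Y|\ge c\lambda|v|$. The same argument applies to $e$. By (12), both $-\Phi$ and $-\Phi^0$ are at most $-c\lambda^2|v|^2+C\lambda|v|\varepsilon_*+\lambda\Lambda$. Hence, for small $h$,

$$
\int_{\mathcal A}(\psi+\psi^0)\,\mathrm dv\,\mathrm d\mu_0\le e^{C\lambda^{8/3}-c\lambda^{10/3}}\le e^{-\lambda^3}. \tag{13}
$$

*The set $\mathcal B$.* This set does not depend on the data, and its measure under $\mathrm dv\,\mathrm d\mu_0$ is at most $Ce^{-c\lambda^{4/3}}$. Both $e^{-\Phi}$ and $e^{-\Phi^0}$ have expectation one with respect to $\varepsilon$. By Markov's inequality,

$$
\int_{\mathcal B}(\psi+\psi^0)\,\mathrm dv\,\mathrm d\mu_0=\mathcal O_{\mathbb P}\big(e^{-c\lambda^{4/3}}\big). \tag{14}
$$

*Normalizing constants.* It remains to show that the contributions of $\mathcal A$ and $\mathcal B$ are negligible relative to $Z^0$ and $\hat Z^0$. By (8), the inequality $\zeta_j^2\le(1+s_j)(\tilde\beta_j^2+\tilde\varepsilon_j^2)$ and Lemma 3.2,

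$$
Z^0=\frac{(2\pi)^{n/2}e^{|\varepsilon|^2/2}}{\det(H^TH)^{1/2}}\prod_j\frac{e^{-\zeta_j^2/(2+2s_j)}}{(1+s_j)^{1/2}}\ge e^{-C\lambda}.
$$

Together with (13) and (14), this proves the claims on $\pi_h$ and $Z$.

For the Monte Carlo average, the integrals in (13) and (14) are the conditional expectations of the two contributions. By passing to subsequences, we need only consider two cases.

If $\log M>\lambda^{5/4}$, then $\alpha_h\to\infty$ by (3). Theorem 3.4 gives $\hat Z^0/Z^0\to1$, and Markov's inequality concludes.

If $\log M\le\lambda^{5/4}$, then with probability tending to one no sample has $w_*>\lambda^{2/3}$, so $\mathcal B$ does not contribute. Moreover $\sup_{|v|\le1}\Phi^0(v,z^{(1)})=\mathcal O_{\mathbb P}(\lambda^2)$ by (12). Hence $\hat Z^0\ge M^{-1}e^{-\mathcal O_{\mathbb P}(\lambda^2)}$, which dominates (13). □

We can now state the main result. The Hellinger distance is normalized to take values in $[0,1]$.

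**THEOREM 4.2.** *Under Assumptions 2.1–2.3, $d_{\rm Hell}(\pi_h,\nu)\to0$ in probability. Suppose that the solution of (4) satisfies $\alpha_h\to\alpha\in[0,\infty]$.*

*(i) If $M\to\infty$, then $\hat\pi_{h,M}\Rightarrow\mathcal P_\alpha$.*

*(ii) In probability, $d_{\rm Hell}(\hat\pi_{h,M},\pi_h)$ tends to $0$ if $\alpha>1$ and to $1$ if $\alpha<1$. The latter case includes bounded $M$.*

*Proof.* The Hellinger distance tends to $0$ or $1$ exactly when the total variation distance does. Theorem 3.4 and Lemma 4.1 thus give everything except the case $\alpha<1$ of (ii). In that case we may assume, along a subsequence, that $M$ is constant or diverges.

If $M$ is constant, (7) and Lemma 3.1 show that $\hat\pi^0$ concentrates on $M$ balls of radius $\lambda^{-1/2}$, whose total $\nu$-measure tends to zero. If $M\to\infty$, we use that $d_{\rm TV}(\cdot,\nu)$ is weakly lower semicontinuous and equals one at the atomic measure $\mathcal P_\alpha$. The portmanteau theorem concludes. □

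Next we consider credible intervals. Fix a nonzero $\omega\in\mathbb R^n$ and $\delta\in(0,1)$. The equal-tailed interval of level $1-\delta$ for $\langle\omega,\theta\rangle$ consists of the points where its posterior distribution function lies in $[\delta/2,1-\delta/2]$. Let $\mathcal H=\{v:\langle\omega,v\rangle\le0\}$ and

$$
L_\delta=\log\frac{2-\delta}\delta,\qquad L_\nu=\log\frac{\nu(\mathcal H)}{1-\nu(\mathcal H)},\qquad
\Upsilon_\alpha(s)=\frac1{\pi\alpha}\arctan\Big(\tan\frac{\pi\alpha}2\,\tanh\frac s2\Big).
$$

**COROLLARY 4.3.** *Let $M\to\infty$ and $\alpha_h\to\alpha<1$. The probability that the credible interval of $\hat\pi_{h,M}$ contains $\langle\omega,\bar\theta\rangle$ tends to zero if $\alpha=0$, and otherwise to*

$$
\Upsilon_\alpha(\alpha L_\delta+L_\nu)+\Upsilon_\alpha(\alpha L_\delta-L_\nu). \tag{15}
$$

*For $\pi_h$ this probability tends to one whenever $|L_\nu|<L_\delta$, in particular if $b=0$.*

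*Proof.* The interval covers if and only if the posterior mass of $\mathcal H$ lies in $[\delta/2,1-\delta/2]$. For $\pi_h$ this mass tends to $\nu(\mathcal H)$. For $\hat\pi_{h,M}$ it converges in law to $\mathcal P_\alpha(\mathcal H)$, since $\mathcal P_\alpha(\partial\mathcal H)=0$ almost surely. If $\alpha=0$, this limit is $0$ or $1$.

If $\alpha>0$, we split the Poisson process in (5) according to whether $v_k\in\mathcal H$. By scaling,

$$
\alpha\log\frac{\mathcal P_\alpha(\mathcal H)}{1-\mathcal P_\alpha(\mathcal H)}\overset{\text{law}}=L_\nu+\log\big((\Sigma/\Sigma')^\alpha\big),
$$

where $\Sigma,\Sigma'$ are i.i.d. positive $\alpha$-stable variables. By Lamperti's formula [14, 11], $(\Sigma/\Sigma')^\alpha$ has density

$$
\frac{\sin\pi\alpha}{\pi\alpha}\,\frac1{x^2+2x\cos\pi\alpha+1},\qquad x>0.
$$

Its logarithm thus has distribution function $\frac12+\Upsilon_\alpha$, which gives (15). □

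The same threshold governs the pseudo-marginal Metropolis–Hastings algorithm [3], which draws $M$ fresh trajectories for each proposal.

**COROLLARY 4.4.** *Let $\alpha_h\to\alpha$, and take any proposal density, possibly depending on $h$ and $\mathcal Y$. If $\alpha<1$, the stationary acceptance rate tends to zero in probability. If $\alpha>1$, its difference from the rate of the exact Metropolis–Hastings algorithm for $\pi_h$ tends to zero in probability.*

*Proof.* Expectations are conditional on the data. The ratio of the estimated to the exactly averaged likelihood is $W=(\hat Z/Z)\hat\pi_{h,M}/\pi_h$, and it has mean one. If $W'$ is an independent copy and $k$ is the proposal density, the acceptance rate is

$$
\iint\mathbb E\min\big\{\pi_h(\theta)k(\theta,\theta')W(\theta),\ \pi_h(\theta')k(\theta',\theta)W'(\theta')\big\}\,\mathrm d\theta\,\mathrm d\theta'.
$$

For $t\ge1$, bound the minimum by its first argument if $W(\theta)\le t$, and by its second otherwise. The rate is then at most $t\,\mathbb E\int\min\{W,1\}\,\mathrm d\pi_h+1/t$. The integral is bounded both by one and by

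$$
\max\{1,\hat Z/Z\}\big(1-d_{\rm TV}(\hat\pi_{h,M},\pi_h)\big).
$$

For $\alpha<1$ this tends to zero in probability, because $\mathbb E\hat Z=Z$. Letting $t\to\infty$ proves the first claim.

The two acceptance rates differ by at most $2\,\mathbb E\int|W-1|\,\mathrm d\pi_h=4\,\mathbb E\int(1-W)_+\,\mathrm d\pi_h$. For $\alpha>1$ this tends to zero by Theorem 3.4, Lemma 4.1 and bounded convergence. □

Finally, the form of the limit shows how to avoid the threshold. Take $M'$ independent batches of $M$ trajectories, normalize the posterior of each batch separately, and set

$$
\bar\pi_{h,M,M'}=\frac1{M'}\sum_{j=1}^{M'}\hat\pi^{(j)}_{h,M}.
$$

**THEOREM 4.5.** *Under Assumptions 2.1–2.3, let $M\to\infty$ and $M'\to\infty$ at arbitrary rates. Then, for every bounded continuous $\varphi$,*

$$
\int\varphi(v)\,\mathrm d\bar\pi_{h,M,M'}-\int\varphi(v)\,\mathrm d\pi_h\to0\quad\text{in probability}.
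$$

*In particular, the endpoints of their credible intervals for $\langle\omega,\theta\rangle$ differ by $o_{\mathbb P}(h^p)$, while the lengths of these intervals are of order $h^p$.*

*Proof.* Every subsequence has a further subsequence along which $\alpha_h$ converges to some $\alpha\in[0,\infty]$. In (5) the atoms are independent of the weights, so $\mathbb E\mathcal P_\alpha=\nu$ for every $\alpha$. By Theorem 4.2(i), the conditional mean of the first integral tends to $\int\varphi\,\mathrm d\nu$. Its conditional variance is at most $\|\varphi\|_\infty^2/M'$. The second integral has the same limit. The quantiles converge because $\nu$ is a nondegenerate Gaussian. □

*Remark 4.6.* For slowly growing $M$, each batch in effect fits $\theta$ to each of its trajectories and keeps the best fit. This resembles nearest-neighbour approximate Bayesian computation [5]. Here, however, the dimension of the data diverges and no relation between it and $M$ is required.

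**5. Examples.** The numbers in this section are evaluations of (2) and (15); no simulation is involved.

Suppose first that the observations are dense, in the sense that $\lambda=o(D)$. Then $K_h(a)\sim\frac18(2\sqrt a+a^{3/2})\lambda T\sum_l\rho_l$. The critical number of trajectories $M_*=e^{K_h(1)}$ and the index are given by

$$
\log M_*\sim\frac38\,\frac{h^p\sqrt{DT}}\gamma\sum_{l=1}^d\rho_l,\qquad 2\sqrt\alpha+\alpha^{3/2}=3\lim\frac{\log M}{\log M_*}.
$$

For $b=0$, the intervals of $\pi_h$ have limiting coverage one, whereas the 95% intervals of $\hat\pi_{h,M}$ behave as follows.

| $\log M/\log M_*$ | 0 | 0.22 | 0.375 | 0.59 | 0.79 | $\ge1$ |
|---|---|---|---|---|---|---|
| index $\alpha$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | $\ge1$ |
| limiting coverage | 0 | 0.18 | 0.45 | 0.80 | 0.96 | 1 |

As a second example, take the explicit Euler method with $p=1$, $D=N$ and $\gamma=h^{2/3}$. Then $\lambda=h^{-1/6}$, Assumption 2.3 holds, and $\log M_*$ is of order $h^{-1/6}$. For every $s>0$, the choice $M=\lceil h^{-s}\rceil$ gives credible intervals whose coverage tends to zero. On the other hand, $\lceil\log(1/h)\rceil$ batches of $\lceil\log(1/h)\rceil$ trajectories asymptotically reproduce the intervals of $\pi_h$.

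The last example shows that batches of size one are not enough in Theorem 4.5. They give the averaged measure of [10]. For $u'=\theta$ with $d=n=T=Q=1$, we have $\nu=\mathcal N(0,1)$. The centre $V(z)$ of the posterior from a single trajectory converges in law to $-3\int_0^1t\,w(t)\,\mathrm dt$, where $w$ is a Brownian motion. The averaged measure therefore converges to $\mathcal N(0,6/5)$.

**6. Conclusion.** When the discretization error dominates the statistical error, the posterior built from $M$ trajectories freezes at $\log M=K_h(1)$. Below this threshold it is carried by a few narrow peaks, and for subexponential $M$ the overconfidence that the randomization was meant to remove returns. The peaks are nevertheless distributed according to the correct posterior, so averaging separately normalized batches restores consistency.

We have assumed Gaussian perturbations, a known initial condition and observations of the full state. We do not claim that the condition $h^p\lambda^4\to0$ is optimal. The rate of convergence in Theorem 4.5 and the Hellinger distance at $\alpha=1$ are not determined here.

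REFERENCES

[1] A. ABDULLE AND G. GAREGNANI, *Convergence properties of Monte Carlo estimators drawn from probabilistic integrators of ordinary differential equations*, manuscript, EPFL.

[2] S. AGAPIOU, O. PAPASPILIOPOULOS, D. SANZ-ALONSO, AND A. M. STUART, *Importance sampling: intrinsic dimension and computational cost*, Statist. Sci., 32 (2017), pp. 405–431.

[3] C. ANDRIEU AND G. O. ROBERTS, *The pseudo-marginal approach for efficient Monte Carlo computations*, Ann. Statist., 37 (2009), pp. 697–725.

[4] G. BEN AROUS, L. V. BOGACHEV, AND S. A. MOLCHANOV, *Limit theorems for sums of random exponentials*, Probab. Theory Related Fields, 132 (2005), pp. 579–612.

[5] G. BIAU, F. CÉROU, AND A. GUYADER, *New insights into approximate Bayesian computation*, Ann. Inst. Henri Poincaré Probab. Stat., 51 (2015), pp. 376–403.

[6] G. BIROLI AND M. MÉZARD, *Kernel density estimators in large dimensions*, arXiv:2408.05807, 2024.

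[7] S. CHATTERJEE AND P. DIACONIS, *The sample size required in importance sampling*, Ann. Appl. Probab., 28 (2018), pp. 1099–1135.

[8] P. R. CONRAD, M. GIROLAMI, S. SÄRKKÄ, A. STUART, AND K. ZYGALAKIS, *Statistical analysis of differential equations: introducing probability measures on numerical solutions*, Stat. Comput., 27 (2017), pp. 1065–1082.

[9] B. DERRIDA, *Random-energy model: an exactly solvable model of disordered systems*, Phys. Rev. B, 24 (1981), pp. 2613–2626.

[10] G. GAREGNANI, *Sampling methods for Bayesian inference involving convergent noisy approximations of forward maps*, arXiv:2111.03491, 2021.

[11] L. F. JAMES, *Lamperti-type laws*, Ann. Appl. Probab., 20 (2010), pp. 1303–1340.

[12] J. F. C. KINGMAN, *Random discrete distributions*, J. Roy. Statist. Soc. Ser. B, 37 (1975), pp. 1–22.

[13] YU. KUTOYANTS, *Identification of Dynamical Systems with Small Noise*, Kluwer, Dordrecht, 1994.

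[14] J. LAMPERTI, *An occupation time theorem for a class of stochastic processes*, Trans. Amer. Math. Soc., 88 (1958), pp. 380–387.

[15] H. C. LIE, T. J. SULLIVAN, AND A. L. TECKENTRUP, *Random forward models and log-likelihoods in Bayesian inverse problems*, SIAM/ASA J. Uncertain. Quantif., 6 (2018), pp. 1600–1629.

[16] S. I. RESNICK, *Extreme Values, Regular Variation, and Point Processes*, Springer, New York, 1987.
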